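# The Hurwitz Condition Guarantees Performance Recovery by Saturated Disturbance Observers Only up to Q-filter Order Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** A disturbance observer (DOB) with a saturated output is expected to recover the nominal closed-loop trajectory once the time constant $\tau$ of its Q-filter is small. Kim and Shim state such a guarantee under the condition that the linear fast dynamics is Hurwitz for every admissible plant gain. This paper determines the filter orders for which that condition suffices. If the nominal gain is admissible and the saturation level is adequate, it suffices for orders two and three. For every higher order it does not, even without noise. We construct lightly damped all-pole filters that satisfy the condition for $\pm50\%$ gain uncertainty, yet for which no $\tau$ gives accurate recovery over a segment of initial states. For suitable arbitrarily small gain errors and large saturation levels, recovery from a single initial state succeeds and fails alternately as $\tau\to0$, periodically in $\ln\tau$. The proof shows by averaging that the initial peak can be captured by a $1{:}2$ resonance.

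## I. Introduction

The Q-filter-based DOB is popular because one parameter governs its performance. When the time constant $\tau$ is small, the uncertain closed loop should follow the nominal one, which is called *nominal performance recovery*. A small $\tau$ also causes a large initial peak in the disturbance estimate, so the estimate is saturated before it enters the plant.

Kim and Shim [1] studied this structure under bounded measurement noise. For prescribed transient and steady state tolerances, they give a noise level and an interval of $\tau$, and the interval extends down to zero when there is no noise. Their only stability condition on the Q-filter is a Hurwitz condition, which is known to be almost necessary for a linear DOB with small $\tau$ [2]. Earlier results with saturation use stronger conditions, of circle or small-gain type [3], [4]. A more recent design replaces the Q-filter by a funnel precompensator [5].

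However, the fast dynamics in [1, Appendix A] is derived for inactive saturation and is then used during the peak, when the saturation is active. The fast dynamics is really a Lur'e system, and the Hurwitz condition is the hypothesis of Kalman's conjecture. That conjecture is true up to order three [6] and false in order four [6]–[9]; see [10] for related obstructions at harmonic frequencies. These facts do not decide the DOB problem. A counterexample must be an admissible Q-filter. Its oscillation must be reached from filters at rest, through a peak that grows without bound as $\tau\to0$. It must also bias the estimate, because the performance metric excludes the fast states.

This paper constructs such filters and proves the following.

- For every order $l\ge4$, an all-pole filter satisfying the Hurwitz condition can violate the specifications at arbitrarily small $\tau$. Either the transient bound fails, or the steady state error is at least proportional to the saturation level (Theorem 1). Over a segment of initial states, every $\tau>0$ can fail (Corollary 1).
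- For one plant and one initial state, the set of successful $\tau$ can have infinitely many components accumulating at zero (Theorem 2).
- Given a plant gain above the nominal one, any filter satisfying the condition can be turned into a failing one of higher order. The condition is kept on the same gain interval, and the step response changes arbitrarily little (Theorem 3).

The threshold is exact, since the guarantee of [1] holds for $l\le3$ (Proposition 1). That part rests on the classical exactness of Popov's criterion at low order [11]. The counterexamples use the established ideas of averaging and capture into resonance [12]. They also give an analytic counterexample to Kalman's conjecture of order four without zeros. We know of no earlier one of this form.

Section II formulates the problem. Section III treats orders two and three, Section IV contains the main results, and Section V concludes.

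*Notation:* $\hat{\mathbf e}_j$ is the $j$-th unit vector, $A_\nu$ is the upper shift matrix, $*$ is convolution on $[0,\infty)$, and $\operatorname{sat}x=\max(-1,\min(1,x))$.

## II. Problem Formulation

### A. Given system

As in [1], the plant is
$$
\dot x=A_\nu x+\hat{\mathbf e}_\nu\big(\phi^\top x+\psi^\top z+f_{\rm d}(x,z)+g(u+d)\big),\quad \dot z=Sz+Gx_1,\quad y=x_1 .
$$
The matrix $S$ is Hurwitz and $f_{\rm d}$ is locally Lipschitz. The disturbance $d$ and the reference $r$ are $C^1$, bounded, and have bounded derivatives. The measurement is $y+v$, where $v$ is measurable and $|v|\le\mu$.

The nominal model has parameters $\bar\phi,\bar\psi,\bar S,\bar G,\bar g$ and no disturbances. We scale the input so that $\bar g=1$, assume that $1$ and $g$ lie in $[g^-,g^+]\subset(0,\infty)$, and put $\gamma=g-1$. A linear controller with state $\theta$, input $r-y-v$ and output $u_{\rm r}$ stabilizes the nominal model.

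### B. Configuration of DOB

An *admissible* filter of order $l>\nu$ is $Q=c/a$. Here $a$ is monic of degree $l$ with positive coefficients, $c$ has nonnegative coefficients, $\deg c<l-\nu$, and $c(0)=a(0)$. Let $p(s)=s^\nu-\sum_j\bar\phi_js^{j-1}$. In input-output form, the DOB of [1] is
$$
\dot{\bar z}=\bar S\bar z+\bar G(y+v),\qquad \zeta=\bar\psi^\top\bar z,\qquad \sigma=Q(\tau s)\big[p(s)(y+v)-u\big]-\zeta,
$$
$$
\hat d=\Pi(\sigma):=\bar s\operatorname{sat}(\sigma/\bar s),\qquad u=u_{\rm r}-\hat d .
$$
All controller and DOB states start at zero.

*Assumption 1:* The polynomial $a+(g-1)c$ is Hurwitz for every $g\in[g^-,g^+]$.

This is Assumption 2 of [1]. The matrix $\mathbf A_{\rm f}$ there is a rank-one feedback around two blocks with characteristic polynomial $a$ and loop transfer functions $-gQ$ and $Q$. Hence $\det(sI-\mathbf A_{\rm f})=a(a+\gamma c)$.

### C. Performance metric and problem statement

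Let $\chi=[x;\bar z;\theta;z]$. Let $\chi_{\rm n}$ be the state of the nominal closed loop, augmented by $\dot z_{\rm n}=Sz_{\rm n}+Gy_{\rm n}$, with $\chi_{\rm n}(0)=\chi(0)$. The error $e=\chi-\chi_{\rm n}$ satisfies
$$
\dot e=\mathbf A_{\rm s}e+\hat{\mathbf e}_\nu\Delta-Nv,\qquad \Delta=g(\mathbf d-\hat d),\tag{1}
$$
where $\mathbf A_{\rm s}$ is Hurwitz, $N$ is constant, and
$$
g\mathbf d=(\phi-\bar\phi)^\top x+\psi^\top z-\zeta+f_{\rm d}+gd+\gamma u_{\rm r}.
$$
Write $\mathbf d_{\rm n},\zeta_{\rm n}$ for $\mathbf d,\zeta$ evaluated at $\chi_{\rm n}$ with $v=0$. They are bounded and Lipschitz in time. For bounded $e$, we have $\mathbf d-\mathbf d_{\rm n}=O(\|e\|+\mu)$.

*Problem 1 ([1]):* Given $\varepsilon_{\rm T}>\varepsilon_{\rm U}>0$, find a noise level and $\tau$ such that
$$
\|e(t)\|<\varepsilon_{\rm T}\ \ \text{for all }t\ge0,\qquad \limsup_{t\to\infty}\|e(t)\|<\varepsilon_{\rm U}.\tag{2}
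$$

We ask for which orders $l$ Assumption 1 makes this possible.

## III. Performance Recovery for Orders Two and Three

We first derive fast coordinates that remain valid during saturation. Let $(A,B,C)$ realize $Q$, with $\det(sI-A)=a(s)$.

*Lemma 1:* Under Assumption 1, $\sigma=C\eta-\zeta$, where
$$
\tau\dot\eta=A\eta+B\big(g\mathbf d+\zeta-\gamma\Pi(\sigma)\big)+p(A/\tau)Bv .\tag{3}
$$
Here $\eta(0)=O(\tau^{-\nu})$, and $\eta(0)=Bx_0/\tau$ if $x(0)=x_0\hat{\mathbf e}_\nu$.

Suppose further that $\mu\le\tau^\nu$. On any initial time interval on which $\|e\|\le1$ and the saturation is inactive after a time $t_*=O(\tau\ln(1/\tau))$, we have $\|e\|=O(\tau\ln(1/\tau))$. If the interval is $[0,\infty)$, then $\limsup\|e\|=O(\tau)$.

*Proof:* Since $CA^jB=0$ for $j<\nu$, we have $\sigma+\zeta=C\eta_0$ with
$$
\tau\dot\eta_0=A\eta_0+p(A/\tau)B(y+v)-Bu,\qquad\eta_0(0)=0 .
$$
Write $p(s)-p(\lambda)=(s-\lambda)\sum_{j=1}^\nu p_j(\lambda)s^{j-1}$, so that $p_\nu=1$. Set
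$$
\eta=\eta_0+\tau^{-1}\sum_jp_j(A/\tau)Bx_j .
$$
Then $C\eta=C\eta_0$ and $\tau\dot\eta=A\eta+BF+p(A/\tau)Bv$, where
$$
F=\dot x_\nu-\bar\phi^\top x-u=\Delta+\hat d+\zeta .
$$
This gives (3) and the initial values.

While $\|e\|\le1$, the inputs of (3) are bounded. Thus $\eta=O(1)$ after a time $O(\tau\ln(1/\tau))$, and we may assume that $t_*$ exceeds this time. When the saturation is inactive, $\Delta=F-C\eta$. Multiplying (3) by $CA^{-1}$ and using $CA^{-1}B=-1$ gives
$$
\Delta=-\tau CA^{-1}\dot\eta-p(0)v .
$$
Apply variation of constants to (1). The interval $[0,t_*]$ contributes a decaying term of size $O(t_*)$. The rest contributes $O(\tau+\mu)$ after integration by parts. $\square$

*Proposition 1:* Let $l\le3$ and let Assumption 1 hold. Let $g$ range over $[g^-,g^+]$ and $(x(0),z(0))$ over a compact set, and let $\bar s$ exceed the resulting supremum of $|\mathbf d_{\rm n}|$. There is $c_*>0$ such that, uniformly for $\tau\le c_*$ and $\mu\le c_*\tau^\nu$,
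$$
\sup_t\|e\|=O(\tau\ln(1/\tau)),\qquad \limsup_{t\to\infty}\|e\|=O(\tau).
$$

*Proof:* We first find, for each $\gamma$, a real $k$ such that
$$
1+\gamma\operatorname{Re}[(1+ik\omega)Q(i\omega)]>0\quad\text{for }0\le\omega\le\infty.\tag{4}
$$
The endpoints and the case $\gamma=0$ are immediate. Otherwise put $\Omega=\omega^2$. The left side equals $\Omega\,(X(\Omega)-kY(\Omega))/|a(i\omega)|^2$, where $\Omega X$ is a monic polynomial of degree $l$ with positive constant term, and $Y$ is affine and nonzero. Since $l\in\{2,3\}$, $X$ is convex on $(0,\infty)$ and tends to infinity at both ends.

If $Y$ has no positive zero, a large $k$ of suitable sign works. If $Y(\Omega_0)=0$, then $Q(i\sqrt{\Omega_0})$ is real, and Assumption 1 for the gains between $1$ and $g$ gives $X(\Omega_0)>0$. Choose $k$ so that the convex function $X-kY$ is stationary at $\Omega_0$. This proves (4).

For a constant $|d_0|<\bar s$, consider the frozen loop
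$$
\xi'=A\xi-\gamma B\varphi(C\xi),\qquad\varphi(x)=\Pi(d_0+x)-d_0 .\tag{5}
$$
Since $A$ is Hurwitz and $CB=0$, the strict Kalman–Yakubovich–Popov lemma [13] turns (4) into a symmetric $P$ for which
$$
2\xi^\top P(A\xi-\gamma B\varphi)+k\varphi CA\xi+\varphi(C\xi-\varphi)
$$
is negative definite in $(\xi,\varphi)$. The last term is nonnegative along (5). Hence the derivative of $\xi^\top P\xi+k\int_0^{C\xi}\varphi$ is at most a negative multiple of $\|\xi\|^2$. Solutions of (5) are bounded, so each comes arbitrarily close to zero.

Now put $\xi=\eta+A^{-1}B(\mathbf d_{\rm n}+\zeta_{\rm n})$. In the time $t/\tau$, equation (3) becomes (5) with $d_0=\mathbf d_{\rm n}(t)$ and a perturbation $O(\|e\|+\tau+\mu\tau^{-\nu})$. Work on the maximal initial interval on which $\|e\|$ is below a small constant.

Near $\xi=0$, (5) is linear and uniformly exponentially stable. So there is an open ball about zero from which the perturbed solution never activates the saturation. After a time $O(\tau\ln(1/\tau))$, $\xi$ lies in a fixed compact set. By compactness in $(\xi,\gamma,d_0)$ and Gronwall's inequality, it enters the ball within a further time $O(\tau)$. Lemma 1 now applies, and for small $\tau$ its bound shows that the maximal interval is $[0,\infty)$. $\blacksquare$

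## IV. Loss of Performance Recovery from Order Four

Fix $l\ge4$ with $l>\nu$, and let $\delta=1/25$. For small $\kappa>0$, define
$$
Q_\kappa(s)=\frac{(1+\delta^2\kappa^2)\big((2+\kappa)^2+\delta^2\kappa^2\big)}{\big((s+\delta\kappa)^2+1\big)\big((s+\delta\kappa)^2+(2+\kappa)^2\big)(1+\kappa^3s)^{l-4}} .\tag{6}
$$

This filter is admissible. It also satisfies Assumption 1 on $[1/2,3/2]$ for small $\kappa$. For $l=4$, $a+\gamma c$ is a quadratic in $X=(s+\delta\kappa)^2$ that tends to $X^2+5X+4(1+\gamma)$. For $|\gamma|\le1/2$ its roots are negative and distinct, uniformly. Thus all four roots in $s$ are uniformly separated and have real part $-\delta\kappa$.

It follows that, for $l=4$, $sQ_\kappa/(1+\gamma Q_\kappa)=O(1/\kappa)$ on $\operatorname{Re}s\ge0$. The additional factor for $l>4$ is $1+O(\kappa^3|s|)$ there, so it creates no zero of $1+\gamma Q_\kappa$.

In the fast time $\mathsf t=t/\tau$, the impulse response of (6) is $q=\tilde q+O(e^{-\mathsf t})$ uniformly in $\kappa$, where
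$$
\tilde q(\mathsf t)=\operatorname{Re}\big(\beta_1e^{\lambda_1\mathsf t}+\beta_2e^{\lambda_2\mathsf t}\big),\quad\lambda_1=i-\delta\kappa,\quad\lambda_2=i(2+\kappa)-\delta\kappa,
$$
and $(\beta_1,\beta_2)\to(-4i/3,\,2i/3)$ as $\kappa\to0$. For $l=4$ this follows by partial fractions, with $q=\tilde q$. For $l>4$, convolve with the gamma density of scale $\kappa^3$; its tail gives the remainder.

### A. Lower bound by resonance capture

The next lemma says that the fate of a large peak depends on the logarithm of its size modulo $2\pi\delta$. Call $\alpha$ *$\iota$-close to* $\alpha_*$ if $|\alpha e^{-2\pi\delta n}-\alpha_*|\le\iota$ for some integer $n\ge1/\iota$.

*Lemma 2:* There are positive constants $\alpha_+,\alpha_-,\alpha_0,m_0$ with the following properties. Let $b,\gamma_*>0$, put $\alpha=\kappa b/\gamma_*$, and suppose
$$
\Sigma=b\tilde q-\gamma_*\,\tilde q*\operatorname{sat}\Sigma+R,\qquad|R(\mathsf t)|\le M+be^{-\sqrt\kappa\,\mathsf t}\quad(\mathsf t\ge1/\kappa).\tag{7}
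$$

(a) For every $M$ there is $\iota>0$ such that the following holds. If $\kappa\le\iota$, $\kappa/\gamma_*\le\iota$, and $\alpha$ is $\iota$-close to $\alpha_\pm$, then some half-line splits into intervals of length $1/\kappa$ on each of which $\pm\operatorname{sat}\Sigma$ has mean at least $m_0$.

(b) For every sufficiently large $K$ there are $\iota>0$ and $T_*$ such that the following holds. If $\gamma_*=K\kappa$, $\kappa\le\iota$, $M\le\iota$, and $\alpha$ is $\iota$-close to $\alpha_0$, then $|\Sigma(\mathsf t)|<1$ for $\mathsf t\ge(2\pi n+T_*)/\kappa$.

*Proof:* See Appendices A and B. $\square$

Equation (7) is causal, so the lemma also applies up to any time until which the bound on $R$ is known.

For the rest of this section, fix the nominal loop, $r$, $d$, all plant parameters except $g$, and any $\varepsilon_{\rm T}>0$. Take
$$
v=0,\qquad z(0)=0,\qquad x(0)=x_0\hat{\mathbf e}_\nu .
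$$

*Theorem 1:* There are $K,c_*>0$ such that the following holds for the filter $Q_\kappa$ with any sufficiently small $\kappa$. For each $g\in[1+K\kappa,3/2]$ there is a nonempty open interval $\mathcal I$ such that
$$
\|e(t)\|\ge\varepsilon_{\rm T}\ \text{ for some }t,\qquad\text{or}\qquad\limsup_{t\to\infty}\|e(t)\|\ge c_*\bar s,\tag{8}
$$
whenever $\bar s\ge1$, $0<x_0\le1$,
$$
\ln\frac{x_0}{\tau\bar s}\in\mathcal I+2\pi\delta\mathbb Z,
$$
and $\tau/x_0$ is below a threshold depending on $\kappa,g,\bar s$.

*Proof:* Suppose that $\|e\|<\varepsilon_{\rm T}$ for all time. Then $f=g\mathbf d+\zeta$ and $\zeta$ are $O(1)$, and $f$ has Lipschitz constant $O(\tau\bar s)$ in fast time. These constants are independent of $\kappa,g,\bar s,x_0,\tau$.

The function $q_1(\mathsf t)=\int_{\mathsf t}^\infty q$ is $O(e^{-\delta\kappa\mathsf t})$. Hence
$$
q*f=f-f(0)q_1-q_1*f'=O(1+\tau\bar s/\kappa).
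$$
By Lemma 1, $\Sigma(\mathsf t)=\sigma(\tau\mathsf t)/\bar s$ satisfies (7) with
$$
b=\frac{x_0}{\tau\bar s},\qquad\gamma_*=\gamma,\qquad M=O\Big(\gamma+\frac1{\bar s}+\frac\tau\kappa\Big).\tag{9}
$$
For $\tau\le\kappa$ we may take $M$ constant. Let $\iota$ be given by Lemma 2(a), and set $K=1/\iota$.

Choose the sign so that $\liminf_{t\to\infty}(\pm\mathbf d_{\rm n})\le0$. At least one sign works. The choice is independent of $x_0$, whose effect on $\mathbf d_{\rm n}$ decays. Choose $\mathcal I$ so that the conditions on $\tau$ make $\alpha=\kappa x_0/(\gamma\tau\bar s)$ $\iota$-close to $\alpha_\pm$.

Fix $\ell\in(0,1]$ so that $\mathbf d_{\rm n}$ varies by at most $m_0/4$ on every interval of length $\ell$. Take $t_j\to\infty$ with $\pm\mathbf d_{\rm n}(t_j)\le o(1)$. The intervals of Lemma 2(a) have length $\tau/\kappa$ in real time. Thus, for small $\tau$ and large $j$, the mean of $\pm\hat d$ on $[t_j,t_j+\ell]$ is at least $3m_0\bar s/4$. With $E_\infty=\limsup\|e\|$, we obtain
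$$
\Big|\int_{t_j}^{t_j+\ell}\Delta\,dt\Big|\ge\tfrac12\ell m_0\bar s-O(E_\infty)-o(1).
$$
Integrating (1) shows that the left side is $O(E_\infty)+o(1)$. Hence $E_\infty\ge c_*\bar s$. $\blacksquare$

Theorem 1 contradicts the noise-free guarantee [1, Proposition 1] for a single initial state. Raising the saturation level does not help: once $c_*\bar s>\varepsilon_{\rm T}$, the transient bound must fail.

*Remark 1:* Take $l=4$ and $R=0$. Lemma 2(a) gives a solution of
$$
a(d/d\mathsf t)\Sigma+\gamma a(0)\operatorname{sat}\Sigma=0
$$
that does not tend to zero, although the linear equation is Hurwitz for every slope in $[0,1]$. The proof of (a) uses only that the nonlinearity is bounded by one and has limits $\pm1$. It therefore applies to $\tanh$ too, which gives a smooth all-pole counterexample to Kalman's conjecture.

### B. Consequences for parameter design

A designer must choose $\tau$ without knowing the initial state. Problem 1 can then have no solution at any noise level, since $v=0$ is always allowed.

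*Corollary 1:* Let $f_{\rm d}=0$, $r=0$, $d=1$, $g=3/2$, and use $Q_\kappa$ with $\kappa$ sufficiently small. For every $\bar s\ge1$,
$$
\inf_{\tau>0}\ \sup_{0\le x_0\le1}\ \sup_{t\ge0}\|e(t)\|>0 .
$$

*Proof:* Apply Theorem 1 with $\varepsilon_{\rm T}=1$. For every $\tau$ below some $\tau_1>0$, a point $x_0\in[e^{-2\pi\delta},1]$ meets its conditions.

For $\tau\ge\tau_1$ take $x_0=0$, so that $\chi_{\rm n}=0$. Equations (1) and (3) give $e=O(t)$ and $\eta=O(t)$ for small $t$, uniformly in $\tau\ge\tau_1$. Thus $\Delta=g+O(t)$ and $e_\nu=gt+O(t^2)$. $\blacksquare$

Hence [1, Theorem 1] does not hold uniformly over bounded sets of initial states. For a fixed initial state, the successful values of $\tau$ can be far from an interval.

*Theorem 2:* Fix $x_0\in(0,1]$. Take $K$ sufficiently large, then $\kappa$ sufficiently small, then $\bar s$ sufficiently large. Let $g=1+K\kappa$ and $Q=Q_\kappa$. There are nonempty open intervals $\mathcal I_0,\mathcal I_1$ such that, for sufficiently small $\tau$,
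$$
\begin{aligned}
\ln\tau\in\mathcal I_0+2\pi\delta\mathbb Z&\ \Longrightarrow\ \sup_t\|e\|=O(\tau\ln(1/\tau)),\\
\ln\tau\in\mathcal I_1+2\pi\delta\mathbb Z&\ \Longrightarrow\ \|e(t)\|\ge\varepsilon_{\rm T}\text{ for some }t.
\end{aligned}
$$
In particular, for every $\varepsilon_{\rm U}\in(0,\varepsilon_{\rm T})$, the set of $\tau$ satisfying (2) has infinitely many components accumulating at zero.

*Proof:* The second implication is Theorem 1 with $c_*\bar s>\varepsilon_{\rm T}$.

For the first, take $\iota$ from Lemma 2(b). While $\|e\|\le1$, (9) gives $M=O(K\kappa+1/\bar s+\tau/\kappa)\le\iota$. Choose $\mathcal I_0$ so that $\alpha=x_0/(K\tau\bar s)$ is $\iota$-close to $\alpha_0$, with $n=O(\ln(1/\tau))$. The saturation is then inactive after the real time
$$
\tau(2\pi n+T_*)/\kappa=O(\tau\ln(1/\tau)).
$$
Lemma 1 gives the bound and shows that $\|e\|$ never reaches one. $\blacksquare$

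Finally, neither a wide gain margin nor a well-behaved step response excludes the failure.

*Theorem 3:* Let $Q^\circ$ be admissible and satisfy Assumption 1 on $[g^-,g^+]$, and fix $g\in(1,g^+]$. There are admissible filters, with step responses uniformly as close to that of $Q^\circ$ as desired, that satisfy Assumption 1 on $[g^-,g^+]$ and for which the conclusion of Theorem 1 holds at this $g$.

*Proof:* Choose $K$ large, then $\Lambda$ large, then $\kappa$ small, and put
$$
Q(s)=(1-K\kappa)Q^\circ(\Lambda s)+K\kappa Q_\kappa(s).
$$
This filter is stable and admissible. Rescaling $s$ only rescales $\tau$, and the step response of $Q(s/\Lambda)$ differs from that of $Q^\circ$ by $O(K\kappa)$.

The impulse response of $Q$ is $K\kappa\tilde q$ plus a remainder. The remainder has an exponential bound independent of $\kappa$. For $K\kappa\le1$, its $L^1$ norm is bounded independently of $K$ and $\Lambda$. The proof of Theorem 1 therefore gives (7), for small $\kappa$ and $\tau$, with
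$$
b=K\kappa x_0/(\tau\bar s),\qquad\gamma_*=K\kappa\gamma,
$$
and $M$ independent of $K,\Lambda,\kappa$. Since $\kappa/\gamma_*=1/(K\gamma)$, Lemma 2(a) applies for large $K$, and (8) follows as before.

It remains to check Assumption 1. For $\gamma'\in[g^--1,g^+-1]$, the function $1+\gamma'Q^\circ(\Lambda s)$ is uniformly bounded away from zero on $\operatorname{Re}s\ge0$. Suppose $1+\gamma'Q$ has a zero there along a sequence $\kappa\to0$, with $\gamma'$ convergent. At that zero, $\kappa|Q_\kappa|$ is bounded below. Up to conjugation, the zero is therefore $\lambda_j+\kappa w$, with $j\in\{1,2\}$, $w$ bounded and $\operatorname{Re}w\ge\delta$. Along a subsequence, the limits satisfy
$$
w=-\frac{\gamma'K\beta_j}{2\big(1+\gamma'Q^\circ(ij\Lambda)\big)} .
$$
The limit of $\beta_j$ is imaginary, and $Q^\circ(ij\Lambda)\to0$ as $\Lambda\to\infty$. So $\operatorname{Re}w<\delta$ for large $\Lambda$, uniformly in $\gamma'$. This is a contradiction. $\blacksquare$

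## V. Concluding Remarks

The Hurwitz condition guarantees nominal performance recovery by the saturated DOB for filters of order two and three, and for no higher order in general. From order four on, the initial peak can leave a persistent bias in the estimate, and whether it does can alternate indefinitely as $\tau$ decreases.

The failing filters have lightly damped poles, and our thresholds on $\kappa$ are not explicit. The closeness in Theorem 3 concerns step responses and not frequency responses. Results proved under circle or small-gain conditions [3], [4] are unaffected.

## Appendix

### A. The averaged system

For $w\in\mathbb C^2$, let $P_w(\mathsf t)=\operatorname{Re}(w_1e^{i\mathsf t}+w_2e^{2i\mathsf t})$. With $\langle\cdot\rangle$ denoting the mean over a period, put
$$
H(w)=\langle|P_w|\rangle,\qquad\Phi_k(w)=\langle e^{-ik\mathsf t}\operatorname{sgn}P_w\rangle\quad(k=0,1,2).
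$$
For $w\ne0$ these functions are continuous, and $dH=\operatorname{Re}(\bar\Phi_1dw_1+\bar\Phi_2dw_2)$. The averaged system, in a time $T$, is
$$
w_1'=-\delta w_1+2i\Phi_1,\qquad w_2'=(i-\delta)w_2-i\Phi_2 .\tag{10}
$$

*Reduction to a plane.* The function $H$ is homogeneous and is unchanged by time shifts of $P_w$. Hence
$$
\operatorname{Re}(\bar w_1\Phi_1+\bar w_2\Phi_2)=H,\qquad\operatorname{Im}(\bar w_1\Phi_1+2\bar w_2\Phi_2)=0 .
$$
It follows that $I=|w_1|^2-4|w_2|^2$ satisfies $I'=-2\delta I$, a damped Manley–Rowe relation.

Put $\rho=|w_2|$ and $\vartheta=\arg w_2-2\arg w_1$. On $I=0$ we have $H=\rho h(\vartheta)$, where
$$
h(\vartheta)=\langle|f_\vartheta|\rangle,\qquad f_\vartheta(\mathsf t)=2\cos\mathsf t+\cos(2\mathsf t+\vartheta).
$$
Writing $h_\vartheta=dh/d\vartheta$, we also have $\operatorname{Im}(\bar w_2\Phi_2)=\rho h_\vartheta$. Thus (10) reduces to
$$
\rho'=-\delta\rho+h_\vartheta,\qquad\vartheta'=1-h/\rho .\tag{11}
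$$
Define
$$
U(\vartheta)=-\tfrac12h^2+\delta\int_0^\vartheta h^2,\qquad W=\tfrac12(\rho-h)^2+U .
$$
Direct differentiation gives
$$
W'=-\delta(\rho-h)^2(\rho+h)/\rho .\tag{12}
$$
So (11) behaves like a damped particle in the tilted periodic potential $U$.

*Properties of $h$.* The function $h$ is $C^1$. The shift $\vartheta\mapsto\vartheta+\pi$ preserves $h$ and reverses the sign of $\Phi_0$. Moreover,
$$
4/\pi=\langle f_\vartheta\operatorname{sgn}\cos\mathsf t\rangle\le h\le\sqrt{5/2},
$$
with equality on the left at $\vartheta=\pm\pi/2$. At each of these two points, $U$ therefore has positive slope and exceeds all its values to the left.

Test $f_0$ against the function equal to $1$ on $|\mathsf t|<\arccos(1/3)$ and $-1$ elsewhere in $[-\pi,\pi]$. This gives
$$
h(0)^2\ge\frac4{\pi^2}\cdot\frac{392}{81}>\frac{16}{\pi^2}+\frac13 .
$$
With $\delta=1/25$, it follows that
$$
U(0)-U(-\pi/2)<-\tfrac16+\tfrac\pi{20}<0 .\tag{13}
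$$

A multiple zero of $f_\vartheta$ requires $4\cos^2\mathsf t+\sin^2\mathsf t=1$, and hence $\cos\vartheta=0$. So on $|\vartheta|<\pi/2$, $h$ is smooth and $f_\vartheta$ has exactly two zeros per period, as it does at $\vartheta=0$. Since $f_\vartheta(0)>0>f_\vartheta(\pm\pi/2)$,
$$
\Phi_0<0\quad\text{on }I=0,\ |\vartheta|<\pi/2 .\tag{14}
$$

*Orbits from infinity.* Wherever $\rho\ne h$, (11) can be written as
$$
\frac{d\rho}{d\vartheta}=-\delta\rho+\frac{\rho(h_\vartheta-\delta h)}{\rho-h}.\tag{15}
$$
This is locally Lipschitz in $\rho$, so solutions are unique there.

Suppose an orbit contains a point at which $\rho>h$ and $W$ exceeds the supremum of $U$ to the left of that point. By (12), $\rho-h$ stays bounded below by a positive constant in backward time. Thus $\vartheta\to-\infty$, $U\to-\infty$ and $\rho\to\infty$.

For large $\rho$, the last term of (15) is bounded and its $\rho$-derivative is $O(\rho^{-2})$. Therefore
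$$
\rho=\alpha_*e^{-\delta(\vartheta+\pi/2)}+O(1)\quad\text{as }\vartheta\to-\infty
$$
for some $\alpha_*>0$, which we call the *label* of the orbit. The label determines the orbit near infinity. Indeed, for two solutions with the same label, $D=(\rho_1-\rho_2)e^{\delta\vartheta}$ tends to zero and satisfies $dD/d\vartheta=O(e^{2\delta\vartheta})D$, so $D=0$.

*A captured orbit.* Let $\vartheta_b$ be the largest maximizer of $U$ on $[-\pi/2,0]$, and put $U_b=U(\vartheta_b)$. By the facts above and (13), $\vartheta_b\in(-\pi/2,0)$. Also $U\le U_b$ to its left, $U<U_b$ on $(\vartheta_b,0]$, and $U(\pi/2)>U_b$.

Consider the orbit through $(\rho,\vartheta)=(h(\vartheta_b)+p_0,\vartheta_b)$, where $p_0>0$ and
$$
p_0^2<4\delta\int_{\vartheta_b}^0(U_b-U).
$$
It comes from infinity. Call its label $\alpha_-$. While $W\ge U_b$ and $\vartheta\in[\vartheta_b,0]$, we have $\rho>h$ and
$$
dW/d\vartheta=-\delta(\rho^2-h^2)\le-2\delta(U_b-U).
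$$
So $W$ falls below $U_b$ before $\vartheta$ reaches zero, with $\rho>h$ throughout. By Sard's theorem, choose a regular value $W_0$ of $U$ strictly between this value of $W$ and $U_b$. Define
$$
\mathcal K_\epsilon=\{w:\ |I|\le\epsilon,\ \vartheta\in[\vartheta_b,\pi/2],\ W(\rho,\vartheta)\le W_0\},
$$
where $\vartheta$ is represented modulo $2\pi$.

On this set $\rho^2/2-\rho h<-h(\vartheta_b)^2/2$, so $\rho$ is bounded above and away from zero. Also $\vartheta$ avoids both endpoints. Thus $\mathcal K_\epsilon$ is compact for small $\epsilon$, and $\mathcal K_0$ is forward invariant. By (14), $\Phi_0\le-2m_0$ on $\mathcal K_0$ for some $m_0>0$.

Every solution from $\mathcal K_0$ has $W<W_0$ at time one. Otherwise (12) would force $\rho\equiv h$, making it an equilibrium at a critical point of $U$ with value $W_0$.

Using the Arzelà–Ascoli theorem as $\epsilon\to0$, together with $I'=-2\delta I$, we can now fix $\epsilon>0$ with this property:

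**(C)** Every solution of (10) from $\mathcal K_\epsilon$ is nonzero and has $\Phi_0\le-3m_0/2$ on $[0,1]$, and lies in the interior of $\mathcal K_\epsilon$ at time one.

Shifting $\vartheta$ by $\pi$ gives a label $\alpha_+$ and a set with the same property for the opposite sign of $\Phi_0$.

*An escaping orbit.* The function $E=\rho^2/2-\rho h$ satisfies $E'=\delta\rho(h-\rho)$. Consider the open set
$$
\mathcal O=\{0<\rho<h,\ E>-8/\pi^2\}.
$$
Along a solution in $\mathcal O$, $E$ is negative and increasing, and $(h-\rho)^2=2E+h^2$ stays bounded away from zero. So the solution remains in $\mathcal O$ while $\rho>0$, and $\int\rho\,dT<\infty$. Hence $\rho$ takes arbitrarily small values.

Near $(\rho,\vartheta)=(4/\pi,\pi/2)$ we have $(\rho-h)'<0$, and every solution from that point enters $\mathcal O$ immediately. By Arzelà–Ascoli, the solution from $(h(\vartheta_1),\vartheta_1)$ also enters $\mathcal O$, with $\rho<h$ on the way, if $\vartheta_1<\pi/2$ is close enough to $\pi/2$.

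For such $\vartheta_1$, $U(\vartheta_1)=\max_{\vartheta\le\vartheta_1}U$. Just before this turning point, $\rho>h$ and $W>U(\vartheta_1)$, so the orbit comes from infinity. Call its label $\alpha_0$. Uniqueness holds along the whole orbit, because $h$ is smooth at its only point with $\rho=h$.

### B. Proof of Lemma 2

Put $T=\kappa\mathsf t-2\pi n$ and, for $k=1,2$,
$$
w_k=\frac{3\kappa\beta_k}{2\gamma_*}e^{-ik\mathsf t}\Big(be^{\lambda_k\mathsf t}-\gamma_*\int_0^{\mathsf t}e^{\lambda_k(\mathsf t-\mathsf s)}\operatorname{sat}\Sigma(\mathsf s)\,d\mathsf s\Big).
$$
Then the following equations hold exactly:
$$
\begin{gathered}
\Sigma=\frac{2\gamma_*}{3\kappa}P_w(\mathsf t)+R,\\
w_1'=-\delta w_1-\tfrac32\beta_1e^{-i\mathsf t}\operatorname{sat}\Sigma,\qquad w_2'=(i-\delta)w_2-\tfrac32\beta_2e^{-2i\mathsf t}\operatorname{sat}\Sigma .
\end{gathered}\tag{16}
$$
Since the forcing is bounded, we have, with a uniform constant,
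$$
w(T)=\tfrac32\alpha e^{-2\pi\delta n}e^{-\delta T}(\beta_1,\beta_2e^{iT})+O(1).\tag{17}
$$
For $T\ge-\pi n$, (7) gives
$$
(\kappa/\gamma_*)|R|\le M\kappa/\gamma_*+\alpha e^{-\pi n/\sqrt\kappa}.\tag{18}
$$

*Passage to the limit.* Take any sequence with $M$ bounded and
$$
\kappa\to0,\qquad\kappa/\gamma_*\to0,\qquad n\to\infty,\qquad\alpha e^{-2\pi\delta n}\to\alpha_*>0 .
$$
By (16) and (17), the functions $w$ are uniformly bounded and Lipschitz on each half-line $T\ge T_0$. So they, and any sequence of their forward translates, have locally uniformly convergent subsequences. The right side of (18) tends to zero.

Consider a compact interval on which the limit is nonzero. During one period of $\mathsf t$, $w$ changes by $O(\kappa)$. Also $\operatorname{sat}\Sigma-\operatorname{sgn}P_w=o(1)$ wherever $|P_w|$ exceeds a fixed positive threshold. The fraction of a period below the threshold tends to zero with the threshold, uniformly on compact subsets of $w\ne0$.

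Summing over periods shows that $e^{-ik\mathsf t}\operatorname{sat}\Sigma$ converges weakly to $\Phi_k$ of the limit, for $k=0,1,2$. Thus the limit solves (10) wherever it is nonzero.

For the untranslated sequence, (17) shows that the limit satisfies
$$
w(T)=\alpha_*e^{-\delta T}(-2i,\,ie^{iT})+O(1).
$$
As $T\to-\infty$, this gives $I=O(e^{-\delta T})$. Since $I'=-2\delta I$, we get $I=0$. It also gives
$$
\rho=\alpha_*e^{-\delta T}+O(1),\qquad\vartheta=T-\pi/2+O(e^{\delta T}).
$$
Hence the limit follows the orbit of (11) with label $\alpha_*$, and the last relation fixes its time parametrization.

*Proof of (a).* By symmetry, consider $\alpha_-$. If no $\iota$ works, there is a sequence of counterexamples as above. The captured orbit lies in the interior of $\mathcal K_\epsilon$ at some time $T_*$. So $w(T_*)\in\mathcal K_\epsilon$ for all late members of the sequence.

For all late members and all $T\ge T_*$, we also have
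$$
w(T)\in\mathcal K_\epsilon\ \Longrightarrow\ w(T+1)\in\mathcal K_\epsilon\ \text{ and }\int_T^{T+1}\operatorname{sat}\Sigma\,dT\le-m_0 .\tag{19}
$$
Otherwise, translates of the offending segments would converge to a solution violating (C). Induction on unit intervals now gives the conclusion of (a), a contradiction.

*Proof of (b).* The escaping orbit has $\|w\|<1/100$ at some time $T_0$. By the passage to the limit, there is $\iota_1>0$ such that $\|w(T_0)\|\le1/100$ whenever $\kappa\le\iota_1$, $1/K\le\iota_1$, $M\le1$, and $\alpha$ is $\iota_1$-close to $\alpha_0$.

Fix $K\ge\max(12,1/\iota_1)$, and now let $\kappa,M\to0$ and $n\to\infty$. Then $R\to0$ by (18). Let $\Psi(x)=\int_0^x\operatorname{sat}(2Ks/3)\,ds$. The same averaging over periods shows that limits solve (10) with $\operatorname{sgn}$ replaced by the Lipschitz function $\Psi'$.

For this system, put $H_K=\langle\Psi(P_w)\rangle$ and $V=H_K-|w_2|^2/2$. Differentiation and the convexity of $\Psi$ give
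$$
V'=-\delta\big(\langle P_w\Psi'(P_w)\rangle-|w_2|^2\big)\le-\delta\big(H_K-|w_2|^2\big).
$$
Since $K\ge12$, we have $\Psi(x)\ge4x^2$ for $|x|\le1/8$. Hence $H_K\ge2\|w\|^2$ on the ball $\|w\|\le1/12$, and on that ball
$$
\tfrac32\|w\|^2\le V\le\|w\|,\qquad V'\le-\delta V/2 .
$$
On its boundary $V\ge1/96$. So solutions from $\|w\|\le1/100$ stay in the ball and tend to zero uniformly.

Choose a small positive sublevel set $\mathcal V$ of $V$ inside the open ball, on which $(2K/3)|P_w|\le1/4$. The solutions just described enter its interior by a common time. Solutions from $\mathcal V$ stay in it and lie in its interior at time one.

The argument used for (19) now applies to $\mathcal V$. For small enough $\iota$, the exact solution lies in $\mathcal V$ at the times $T_*,T_*+1,\dots$, for a fixed $T_*$, and satisfies $(2K/3)|P_w|\le1/2$ between them. Since also $|R|<1/2$, (16) gives $|\Sigma|<1$ for all $T\ge T_*$. $\square$
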